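# The Discontinuity Set in Reach Control on Simplices When the Possible Equilibria Form a Face

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broucke and Ganness solved the reach control problem by discontinuous piecewise affine feedback in cases where the possible equilibria form a face of the simplex and continuous feedback fails. Under their hypotheses, we determine how much discontinuity is needed. For a system with $n$ states and $m$ inputs, with trajectories taken in the sense of Carathéodory, the least Hausdorff dimension of the discontinuity set of a solution is $n-m$. If the closed-loop speed must exceed a small margin $\varepsilon$, the infimum of the $(n-m)$-dimensional measure of this set has exact order $\varepsilon^{\,n-m-d}$. Here $d$ is the dimension of a polytopal complex with one vertex for each reach control index. Every finite simplicial complex occurs, the indices do not determine the exponent, and computing it is NP-hard. We also show that the Broucke–Ganness subdivision uses the fewest simplices that their switching rule allows.

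## 1. Introduction

In the *reach control problem* (RCP), one seeks a feedback under which all trajectories of an affine system leave a simplex through a given facet. The problem is due to Habets and van Schuppen [7], and its solvability by affine feedback was characterized in [6, 14]. Suppose the possible closed-loop equilibria form a face of the simplex. Broucke [4] proved by a fixed point argument that continuous feedback then does no better than affine feedback. Broucke and Ganness [5] treated the remaining cases. They introduced *reach control indices* $r_1,\dots,r_p$ and built a discontinuous piecewise affine feedback on $p+1$ simplices. They also added to RCP the requirement that the closed-loop speed be bounded away from zero.

Later work replaced the discontinuity by time dependence [1] and studied obstructions to continuous or affine feedback for other positions of the equilibrium set [11, 12]. An obstruction to continuous feedback shows that the discontinuity set of a static solution is nonempty, while the feedback of [5] jumps across whole hypersurfaces. We know of no result for RCP between these two extremes. The analogous question for stabilization was studied by Baryshnikov and Shapiro [2, 3], who bound the topological complexity of the discontinuity set; see also the survey [9]. We borrow their viewpoint that this set is an object to be minimized, but our bounds concern its size.

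## 2. Contributions

All results are proved under the hypotheses of the synthesis in [5], recalled in Assumptions 2 and 4. Let $\mu(\varepsilon)$ be the infimum of the $(n-m)$-dimensional Hausdorff measure of the discontinuity set, over all feedbacks that solve RCP with speed greater than $\varepsilon$. The main result is that, for small $\varepsilon$,
$$
c\,\varepsilon^{\,n-m-d}\le \mu(\varepsilon)\le C\,\varepsilon^{\,n-m-d}.
$$
The lower bound assumes no regularity of the feedback. In particular, the hypersurfaces of [5] have the least possible dimension for one input, and only for one input.

The integer $d$ is the dimension of the *reach control complex* introduced below. The indices record the vertices of this complex. The number of vertices governs the number of simplices: we prove that $p+1$ is optimal on every instance, under the switching rule of [5]. The higher faces govern the size of the discontinuity set.

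The idea is visible in a triangle with one input, whose exit edge consists of possible equilibria. On that edge the velocity is a multiple of the input direction, with opposite signs at the two ends, so it must vanish or jump. On a parallel segment at distance $t$ the same holds up to an error of order $t$. A feedback with speed greater than $\varepsilon$ must therefore jump on every such segment with $t\le c\varepsilon$, and its discontinuity set has length at least $c\varepsilon$.

In general the segments are replaced by an $(n-m)$-parameter family of polytopes, called leaves. The complex parametrizes the leaves made up of possible equilibria. For the matching construction we select one point in each fibre of the projection along the input directions and steer towards it. One direction is then made repelling, which prevents trajectories from sticking to the discontinuity set.

Section 3 states the problem and Section 4 defines the complex. Section 5 proves the lower bounds. Section 6 gives the construction and the main result, and Section 7 gives examples. One supporting lemma is proved in the Appendix.

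*Notation.* We write $x\succeq0$ ($x\succ0$) if all entries of $x$ are nonnegative (positive). The standard basis is $e_1,\dots,e_n$, and $\mathbf 1=\sum_i e_i$. The norm is Euclidean, and $\mathcal H^k$ is $k$-dimensional Hausdorff measure. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the simplex and the system.

## 3. Problem Statement

An affine change of coordinates alters speeds and Hausdorff measures by bounded factors. We may therefore take $\mathcal S=\mathrm{co}\{v_0,\dots,v_n\}$ with $v_0=0$ and $v_i=e_i$ for $i\in I:=\{1,\dots,n\}$. Put $x_0:=1-\mathbf 1\cdot x$. The exit facet is $\mathcal F_0=\{x\in\mathcal S\mid x_0=0\}$. For $x\succeq0$ let
$$
\mathcal C(x):=\{y\in\mathbb R^n\mid y_j\ge0\text{ for all } j\in I\text{ with }x_j=0\}.
$$
The system is
$$
\dot x=Ax+Bu+a,\qquad \operatorname{rank}B=m .
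$$
Let $\mathcal B=\operatorname{Im}B$. The set of possible equilibria is $\mathcal G=\{x\in\mathcal S\mid Ax+a\in\mathcal B\}$.

A *feedback* is any function $f:\mathcal S\to\mathbb R^m$. Its closed-loop field is $y(x)=Ax+Bf(x)+a$, and $D(f)\subset\mathcal S$ is the set of points at which $f$ is discontinuous. A *trajectory* is a locally absolutely continuous curve in $\mathcal S$, starting at time $0$, with $\dot x=y(x)$ almost everywhere. It is *maximal* if it has no proper extension in $\mathcal S$. We allow the time interval $\{0\}$, so by Zorn's lemma a maximal trajectory starts at every point.

**Problem 1 (RCP with margin $\varepsilon>0$).** Find a feedback such that:

- (i) every maximal trajectory is defined on a compact interval $[0,T]$ and has $x(T)\in\mathcal F_0$;
- (ii) $\|y(x)\|>\varepsilon$ for all $x\in\mathcal S$;
- (iii) $y(x)\in\mathcal C(x)$ for all $x\in\mathcal S$.

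A feedback satisfying (iii) is called *admissible*. We define
$$
\mu(\varepsilon):=\inf\{\mathcal H^{n-m}(D(f))\mid f\text{ solves RCP with margin }\varepsilon\}.
$$

**Remark 1.** Conditions (ii) and (iii) are those of [5], and our lower bounds use nothing else. Condition (i) covers all Carathéodory trajectories and does not ask for uniqueness. In [5] the state must also lie outside $\mathcal S$ just after time $T$, which depends on the control applied outside $\mathcal S$; compare [13]. This is obtained by applying, on $\{x_0<0\}$, a constant input with $\mathbf 1\cdot\dot x>0$ near $\mathcal S$. Such an input exists by (A6) below. Only discontinuities of $f$ as a function on $\mathcal S$ are counted.

**Assumption 2.** With $J:=\{1,\dots,\kappa+1\}$ and $0\le\kappa<n$:

- (A1) $\mathcal G=\mathrm{co}\{v_i\mid i\in J\}$.
- (A2) $\mathcal B$ contains no nonzero vector $b\succeq0$.
- (A3) The largest rank $\widehat m$ of a family $(b_i)_{i\in J}$ with $b_i\in\mathcal B\cap\mathcal C(v_i)$ is less than $\kappa+1$.
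- (A4) $\mathcal B\cap\mathcal C(v_i)\ne\{0\}$ for $i\in J$.

Set $p:=\kappa+1-\widehat m\ge1$.

**Theorem 3** ([5, Lemma 15 and Theorem 20]). *Under Assumption 2 there are disjoint sets $I_1,\dots,I_p\subset J$ and vectors $b_i\in\mathcal B\cap\mathcal C(v_i)$ with the following properties. For each $k$, the family $(b_i)_{i\in I_k}$ is linearly dependent and all its proper subfamilies are independent. Its span $\mathcal B_k$ consists of vectors supported in $I_k$, and it contains $\mathcal B\cap\mathcal C(v_i)$ for every $i\in I_k$.*

The reach control indices are $r_k=|I_k|$.

**Assumption 4.**

- (A5) For each $i=0,\dots,n$ there is $u_i$ with $y^i:=Av_i+Bu_i+a\in\mathcal C(v_i)$.
- (A6) Each $\mathcal B_k$ contains a vector $b$ with $\mathbf 1\cdot b\neq0$.

Conditions (A5) and (A6) are the necessary conditions for open-loop solvability in [5, Theorem 7 and Lemma 22]. Assumptions 2 and 4 thus describe the solvable cases for which [5] resorts to discontinuous feedback. They are in force in Sections 4–6.

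We separate the drift from the control. Define
$$
\delta(x):=1-\sum_{i\in J}x_i=x_0+\sum_{i\in I\setminus J}x_i,\qquad g(x):=x_0y^0+\sum_{i\in I\setminus J}x_iy^i .
$$
On $\mathcal S$ the function $\delta$ is nonnegative and vanishes exactly on $\mathcal G$.

**Lemma 5.** *The closed-loop fields are exactly the maps $y=g+\beta$ with $\beta:\mathcal S\to\mathcal B$. We have $g(x)\in\mathcal C(x)$ and $\|g(x)\|\le C\delta(x)$. There is $\xi\in\mathcal B^\perp$ such that $\xi\cdot y(x)\ge\delta(x)$ for every closed-loop field.*

*Proof.* Since $Av_i+a\in\mathcal B$ for $i\in J$, we have $g(x)\in Ax+a+\mathcal B$. This gives the first claim. If $x_j=0$ with $j\in I$, only vectors $y^i$ with $i\ne j$ contribute to $g(x)$, and these have $y^i_j\ge0$. The norm bound is immediate.

Suppose a convex combination of the $y^i$, $i\notin J$, lay in $\mathcal B$. The same combination of the $v_i$ would be a point of $\mathcal G$ with $\delta=1$, which is impossible. By separation, some $\xi\in\mathcal B^\perp$ has $\xi\cdot y^i\ge1$ for all $i\notin J$. ∎

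## 4. The Reach Control Complex

By (A2) and Stiemke's theorem of the alternative, there is $w\in\mathcal B^\perp$ with $w\succ0$. Let $\pi$ be the orthogonal projection onto $\mathcal B^\perp$, and define
$$
z_i:=\pi e_i/w_i,\qquad Q:=\mathrm{co}\{z_1,\dots,z_n\},\qquad K:=\{\pi x\mid x\succeq0\}.
$$
Then $Q=\{q\in K\mid w\cdot q=1\}$ is a polytope of dimension $n-m-1$, and $K$ is the cone over it. Faces of $Q$ are taken nonempty, and $Q$ itself is one of them. For a face $\Phi$ let $T(\Phi):=\{i\in I\mid z_i\in\Phi\}$.

**Definition 6.** A face $\Phi$ of $Q$ is *locked* if $T(\Phi)\subset J$. The *reach control complex* $\mathcal L$ is the set of locked faces. We write $|\mathcal L|$ for their union and $d$ for their largest dimension.

Faces of a locked face are locked, so $\mathcal L$ is a polytopal complex. Its combinatorial type does not depend on $w$, since the faces of $Q$ correspond to those of $K$. The next result shows that it is nonempty and identifies the indices as multiplicities.

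**Theorem 7.** *The complex $\mathcal L$ has exactly $p$ vertices $\zeta_1,\dots,\zeta_p$, and they can be numbered so that $T(\zeta_k)=I_k$.*

*Proof.* Let $\zeta$ be a locked vertex, $i\in T(\zeta)$, and $b\in\mathcal B\cap\mathcal C(v_i)$. From $\pi b=0$ and $w\cdot b=0$ we get
$$
\sum_{j\ne i}w_jb_j(z_j-\zeta)=0 .
$$
The coefficients are nonnegative and $\zeta$ is a vertex, so $b$ is supported in $T(\zeta)$. The vectors supported in $T(\zeta)$ and orthogonal to $w$ form a space of dimension $|T(\zeta)|-1$. Hence, in any family as in (A3), the subfamily indexed by $T(\zeta)$ is dependent. The sets $T(\zeta)$ are disjoint, so there are at most $\kappa+1-\widehat m=p$ locked vertices.

Now fix $k$ and $i\in I_k$. Let $\Phi$ be the face containing $z_i$ in its relative interior. Write $z_i=\sum_{j\in T(\Phi)}\lambda_jz_j$ as a convex combination with all $\lambda_j>0$. Then
$$
-e_i/w_i+\sum_{j\in T(\Phi)}\lambda_je_j/w_j\in\mathcal B\cap\mathcal C(v_i),
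$$
so $T(\Phi)\subset I_k$ by Theorem 3. Any vertex $\zeta_k$ of $\Phi$ is therefore locked, with $T(\zeta_k)\subset I_k$. By the first paragraph the $b_j$, $j\in T(\zeta_k)$, are dependent. Theorem 3 now gives $T(\zeta_k)=I_k$. ∎

**Remark 8.** It follows that $0\le d\le p-1$. If $m=\widehat m$, then $d=p-1$. Indeed, each vertex of $Q$ is either locked or equal to some $z_j$ with $j\notin J$. So $Q$ has at most $p+n-\kappa-1=n-m$ vertices. It is therefore a simplex, the $z_j$ with $j\notin J$ are among its vertices, and $\zeta_1,\dots,\zeta_p$ span a locked face.

## 5. Necessary Conditions

For $q\in Q$ and $t\in[0,1)$ define the compact convex set $P(q)$ and the *leaf* $L(q,t)\subset\mathcal S$ by
$$
P(q):=\{\bar x\succeq0\mid\pi\bar x=q\},\qquad L(q,t):=\Big\{\frac{(1-t)\,\bar x}{\mathbf 1\cdot\bar x}\ \Big|\ \bar x\in P(q)\Big\}.
$$
The leaves are the level sets of the map
$$
\Pi(x):=\big(\pi x/(w\cdot x),\ x_0\big),\qquad x\in\mathcal S\setminus\{v_0\},
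$$
which is Lipschitz on $\{x\in\mathcal S\mid x_0\le1/2\}$.

For each face $\Phi$ choose a linear functional $\ell_\Phi$ that is nonnegative on $Q$ and vanishes there exactly on $\Phi$. For $\bar x\in P(q)$ we have $\ell_\Phi(q)=\sum_jw_j\bar x_j\ell_\Phi(z_j)$ and $\mathbf 1\cdot\bar x\ge1/\max_jw_j$. If $\Phi$ is locked, then $\ell_\Phi(z_j)>0$ for $j\notin J$. Hence
$$
\delta\le t+C\,\ell_\Phi(q)\quad\text{on }L(q,t),\qquad\Phi\in\mathcal L. \tag{1}
$$
In particular $L(q,0)\subset\mathcal G$ for $q\in|\mathcal L|$. By Theorem 7, $L(\zeta_k,0)=\mathrm{co}\{v_i\mid i\in I_k\}$.

The use of fixed points to produce equilibria comes from [4]. We need a quantitative form that applies to each leaf separately.

**Lemma 9.** *If the restriction of an admissible feedback to a leaf $L$ is continuous, then some $x\in L$ satisfies $\|y(x)\|\le C\delta(x)$. The constant does not depend on the feedback or the leaf.*

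*Proof.* Let $L=L(q,t)$, and let $\iota:P(q)\to L$ be the rescaling in its definition. Write $y=g+\beta$. Send $\bar x\in P(q)$ to the point of $P(q)$ nearest to $\bar x+\beta(\iota(\bar x))$. By Brouwer's theorem this map has a fixed point $\bar x$. Put $x=\iota(\bar x)$ and $\beta=\beta(x)$. Then $\beta\cdot(x'-\bar x)\le0$ for all $x'\in P(q)$.

We have $\mathcal C(x)=\mathcal C(\bar x)$. So if $b\in\mathcal B\cap\mathcal C(x)$, then $\bar x+\tau b\in P(q)$ for small $\tau>0$, and therefore $\beta\cdot b\le0$.

By admissibility, $\beta_j\ge-g_j(x)\ge-C\delta(x)$ for all $j\in I$ with $x_j=0$. Hoffman's bound [8] says that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Only finitely many cones $\mathcal B\cap\mathcal C(x)$ occur. Hence there is $b\in\mathcal B\cap\mathcal C(x)$ with $\|\beta-b\|\le C\delta(x)$, and
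$$
\|\beta\|^2\le\beta\cdot(\beta-b)\le C\delta(x)\|\beta\|.
$$
Together with $\|g(x)\|\le C\delta(x)$, this proves the lemma. ∎

**Theorem 10.** *Under Assumptions 2 and 4 there are $c,\varepsilon_0>0$ such that every feedback satisfying (ii) and (iii) with $\varepsilon\le\varepsilon_0$ has*
$$
\mathcal H^{n-m}(D(f))\ge c\,\varepsilon^{\,n-m-d}.
$$

*Proof.* Let $\Phi$ be a locked face of dimension $d$. Choose $n-m$ affinely independent points of $Q$, the first $d+1$ of them in $\Phi$. For $0<\tau\le1/2$, let $Q_\tau$ be the set of their convex combinations that give total weight at most $\tau$ to the last $n-m-d-1$ points. Then $\ell_\Phi\le C\tau$ on $Q_\tau$, and
$$
\mathcal H^{n-m}\big(Q_\tau\times[0,\tau]\big)\ge c\,\tau^{\,n-m-d}.
$$

Let $(q,t)\in Q_\tau\times[0,\tau]$. By (1), $\delta\le C\tau$ on $L(q,t)$. If this leaf misses $D(f)$, Lemma 9 gives a point on it with $\|y\|\le C_1\tau$, where $C_1$ depends only on the data. For $\tau=\varepsilon/C_1$ this contradicts (ii). Therefore
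$$
\Pi\big(D(f)\cap\{x_0\le1/2\}\big)\supset Q_\tau\times[0,\tau].
$$
A Lipschitz map increases $\mathcal H^{n-m}$ by at most a constant factor, and the bound follows. ∎

**Remark 11.** Condition (ii) cannot be omitted. Example 3 of [5] has $n-m=1$, and its feedback, which violates (ii), is discontinuous at a single point.

Next consider a triangulation of $\mathcal S$ into $n$-simplices $\mathcal S^1,\dots,\mathcal S^N$, with an affine law on each. Under the rule (DS) of [5], a point shared by several simplices receives the law of highest index. The Subdivision Algorithm of [5] achieves $N=p+1$.

**Theorem 12.** *Under Assumptions 2 and 4, if a piecewise affine feedback on a triangulation, implemented by (DS), is admissible and has no equilibrium, then $N\ge p+1$.*

*Proof.* The feedback is affine on all of $\mathcal S^N$. If $\mathcal S^N$ contained every $v_i$ with $i\in I_k$, it would contain $L(\zeta_k,0)$, and Lemma 9 would give an equilibrium. So $\mathcal S^N$ omits at least $p$ vertices of $\mathcal S$. Each of these is a vertex of the triangulation.

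List the simplices, starting with $\mathcal S^N$, so that each later one shares a facet with an earlier one. Each later simplex contributes at most one new vertex. Hence $N-1\ge p$. ∎

## 6. Feedback with a Small Discontinuity Set

We begin by selecting a point $s(q)$ in each fibre of $\pi$. Near the locked faces we also select an input direction $\eta(q)$ pointing towards the exit.

For each face $\Phi$, let $s_\Phi$ be the average of the vectors $e_i/w_i$, $i\in T(\Phi)$. Then $q_\Phi:=\pi s_\Phi$ lies in the relative interior of $\Phi$. If $\Phi$ is not locked, put $\eta_\Phi=0$. If $\Phi$ is locked, then $T(\Phi)$ contains some $I_k$ by Theorem 7. Using (A6), choose $\eta_\Phi\in\mathcal B_k$ with $\mathbf 1\cdot\eta_\Phi>0$, small enough that $s_\Phi\pm\eta_\Phi\succeq0$.

The points $q_\Phi$ define a barycentric subdivision of $Q$. Thus each $q\in K$ has a unique expression $q=\sum t_\Phi q_\Phi$ with $t_\Phi\ge0$, in which the faces with $t_\Phi>0$ form a chain. Define
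$$
s(q):=\sum t_\Phi s_\Phi,\qquad\eta(q):=\sum t_\Phi\eta_\Phi,\qquad\alpha(q):=\mathbf 1\cdot\eta(q),\qquad\nu(q):=\sum_{\Phi\notin\mathcal L}t_\Phi .
$$

**Lemma 13.** *These maps are Lipschitz and positively homogeneous on $K$. Moreover:*

- (a) *$\pi s(q)=q$ and $s(q)\pm\eta(q)\succeq0$;*
- (b) *$\eta(q)\in\mathcal B$ is supported in $J$, and $\|\eta(q)\|\le C\alpha(q)$;*
- (c) *$\sum_{j\in I\setminus J}s_j(q)\ge c\,\nu(q)$ and $\alpha(q)\ge c\,(w\cdot q-\nu(q))$.*

*Proof.* The maps are continuous on the convex set $K$ and linear on each of finitely many cones. Each assertion holds at the points $q_\Phi$ and is preserved by nonnegative combinations along a chain. For (c), note that $s_\Phi$ has a positive entry outside $J$ when $\Phi$ is not locked. ∎

The selection $s$ already determines the smallest possible equilibrium set of a continuous feedback.

**Theorem 14.** *Under Assumptions 2 and 4, every continuous admissible feedback has an equilibrium on each leaf $L(q,0)$ with $q\in|\mathcal L|$, so its equilibrium set has Hausdorff dimension at least $d$. Some Lipschitz admissible feedback has an equilibrium set bi-Lipschitz homeomorphic to $|\mathcal L|$.*

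*Proof.* The first claim follows from (1), Lemma 9 and the Lipschitz property of $\Pi$.

For the second, take $y(x)=g(x)+s(\pi x)-x$, which is admissible because $s\succeq0$. Its equilibria are the points $x\in\mathcal G$ with $x=s(\pi x)$. By Lemma 13(c), such a point has $\nu(\pi x)=0$, so it equals $s(q)/(\mathbf 1\cdot s(q))$ for some $q\in|\mathcal L|$. Conversely, every point of this form is an equilibrium. This parametrization is Lipschitz, and the first component of $\Pi$ inverts it. ∎

We now make one direction repelling. From here on $q$ stands for $\pi x$. Put $\omega:=\eta/\alpha$ where $\alpha>0$, and $\omega:=0$ elsewhere. Then $\omega$ is bounded, and $\mathbf 1\cdot\omega=1$ where $\alpha>0$. Define
$$
\psi(x):=s(q)-x-\min\{\alpha(q),2x_0\}\,\omega(q),\qquad x\in\mathcal S.
$$

**Lemma 15.** *The map $\psi$ is Lipschitz, and $\psi(x)\in\mathcal B\cap\mathcal C(x)$. There is $\theta>0$ such that*
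$$
\delta(x)<\theta\ \text{ and }\ \|\psi(x)\|<\theta\quad\Longrightarrow\quad\alpha(q)>3\theta. \tag{2}
$$

*Proof.* On the convex set $\{\|\eta\|\le C\alpha,\ t\ge0\}$, the function $(\eta,\alpha,t)\mapsto\min\{\alpha,t\}\eta/\alpha$ is continuous, with value $0$ at $\alpha=0$. It equals $\eta$ for $t\ge\alpha$ and has bounded partial derivatives for $t<\alpha$. So it is Lipschitz, and so is $\psi$.

By Lemma 13, $\psi(x)\in\mathcal B$. Also $x+\psi(x)$ is a convex combination of $s$ and $s-\eta$. It is therefore nonnegative, which gives $\psi(x)\in\mathcal C(x)$.

For $j\in I\setminus J$ we have $s_j(q)=x_j+\psi_j(x)$, so $\nu(q)\le C(\delta+\|\psi\|)$. Also $w\cdot q=w\cdot x\ge(1-\delta)\min_iw_i$. Lemma 13(c) now gives $\alpha(q)\ge c-C(\delta+\|\psi\|)$, and (2) holds for small $\theta$. ∎

Let
$$
W:=\{x\in\mathcal S\mid\delta(x)<\theta,\ \alpha(q)>2\theta\}.
$$
This set is open in $\mathcal S$. On it $2x_0<\alpha(q)$, and $\omega$ is a Lipschitz function of $q$. Put $\sigma(q):=\mathbf 1\cdot s(q)-1$. On $W$ we split $\psi=\gamma\omega+\psi'$, where
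$$
\gamma:=\mathbf 1\cdot\psi=\sigma(q)-x_0,\qquad\psi'=s(q)-x-(\sigma(q)+x_0)\,\omega(q). \tag{3}
$$

Consider a curve in $W$ with $\dot x=g(x)+\beta$ and $\beta\in\mathcal B$. Then $\dot q=\pi g=O(\delta)$, so the time derivatives of $s$, $\sigma$ and $\omega$ are $O(\delta)$ almost everywhere. Also $\dot x_0=-\mathbf 1\cdot\beta+O(\delta)$. By (3),
$$
\dot\gamma=\mathbf 1\cdot\beta+O(\delta),\qquad\dot\psi'=-\beta+(\mathbf 1\cdot\beta)\,\omega+O(\delta). \tag{4}
$$
If $\beta=\varphi\psi$ with a scalar $\varphi>0$, this is a perturbed saddle:
$$
\dot\gamma=\varphi\gamma+O(\delta),\qquad\dot\psi'=-\varphi\psi'+O(\delta). \tag{5}
$$

Let $\Lambda\ge1$ and $0<\rho<\theta$. The constants $c,C$ depend on neither. Define the compact set
$$
Z:=\{x\in\mathcal S\mid\psi(x)=0,\ \delta(x)\le\rho\},
$$
which lies in $W$ by (2). Our feedback is given by $y=g+\beta$, where
$$
\beta(x):=\begin{cases}\dfrac{\Lambda\rho\,\psi(x)}{\max\{\|\psi(x)\|,\ \delta(x)-\rho\}},&x\notin Z,\\[3mm]\Lambda\rho\,\omega(q),&x\in Z.\end{cases} \tag{6}
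$$
It is bounded, and it is locally Lipschitz on $\mathcal S\setminus Z$. At points of $W\setminus Z$ with $\delta\le\rho$ we have $\beta=\varphi\psi$ with $\varphi=\Lambda\rho/\|\psi\|$, so
$$
\varphi\,(|\gamma|+\|\psi'\|)\ge c\Lambda\rho. \tag{7}
$$
The next three lemmas hold once $\Lambda$ exceeds a threshold independent of $\rho$. We fix such a $\Lambda$.

**Lemma 16.** *Feedback (6) is admissible, and $\|y\|\ge c\rho$ on $\mathcal S$.*

*Proof.* Off $Z$, admissibility follows from Lemmas 5 and 15. For $x\in Z$ and small $\tau>0$,
$$
x+\tau\omega(q)=s(q)-\frac{2x_0-\tau}{\alpha(q)}\,\eta(q)\succeq0 \tag{8}
$$
by Lemma 13(a). Hence $\omega(q)\in\mathcal C(x)$.

If $\delta(x)\ge\rho$, Lemma 5 gives $\|y\|\ge\rho/\|\xi\|$. If $\delta(x)\le\rho$, then $\|\beta\|\ge\Lambda\rho/\sqrt n$ and $\|g\|\le C\rho$. So $\|y\|\ge\rho$ when $\Lambda$ is large. ∎

**Lemma 17.** *No trajectory of (6) is defined on $[0,\infty)$.*

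*Proof.* Suppose $x(\cdot)$ is such a trajectory. Since $\xi\cdot x$ is bounded, Lemma 5 gives $\int_0^\infty\delta\,dt<\infty$. The speed is bounded, so $\delta(x(t))\to0$. Since $\dot q=O(\delta)$, the point $q(t)$ converges to some $q_\infty$.

*Case 1: $\alpha(q_\infty)>2\theta$.* After some time the trajectory stays in $W\cap\{\delta<\rho\}$. We have $\gamma=0$ on $Z$, so $\dot\gamma=0$ at almost every time spent in $Z$. On the other hand, (4) and (6) give $\dot\gamma\ge\Lambda\rho-C\rho>0$ at almost every such time. These times therefore form a null set. By (5) and (7), for almost every large $t$,
$$
\frac{d}{dt}\big(\|\psi'\|-|\gamma|\big)\le-\varphi\,(\|\psi'\|+|\gamma|)+C\delta\le-c\Lambda\rho+C\delta .
$$
This is impossible, because $\|\psi'\|-|\gamma|$ is bounded and $\delta\to0$.

*Case 2: $\alpha(q_\infty)\le2\theta$.* For large $t$ we have $\delta<\rho$ and $\alpha<3\theta$. By (2), $\|\psi\|\ge\theta$, and $\beta=\Lambda\rho\psi/\|\psi\|$. The bounded vector $r:=s(q)-x$ satisfies $r=\psi+O(\delta)$ and $\dot r=-\beta+O(\delta)$. Hence
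$$
\frac12\frac{d}{dt}\|r\|^2\le-\Lambda\rho\theta+C(1+\Lambda\rho)\delta,
$$
which is again impossible. ∎

Since the feedback is discontinuous, the existence of trajectories also needs proof. This is given in the Appendix.

**Lemma 18.** *From every point of $\mathcal S\setminus\mathcal F_0$ there is a trajectory of (6) on an interval of positive length.*

It remains to measure $Z$.

**Lemma 19.** $\mathcal H^{n-m}(Z)\le C\rho^{\,n-m-d}$.

*Proof.* Let $x\in Z$. By (3), $x_0=\sigma(q)$, so $x=s(q)-2\sigma(q)\omega(q)$. Thus $Z$ is the image of $\pi Z$ under a map whose Lipschitz constant is independent of $\rho$. It suffices to bound the volume of $\pi Z$ in $\mathcal B^\perp$. On $\pi Z$ we have $0\le\sigma\le\rho$. We also have $\nu\le C\rho$, as in the proof of Lemma 15.

The cone $K$ is the union of finitely many simplicial cones, one for each chain $\Phi_0\subset\dots\subset\Phi_{n-m-1}$ with $\dim\Phi_i=i$. On such a cone use the linear coordinates $t_i=t_{\Phi_i}$, which are bounded on $\pi\mathcal S$. For $i>d$ the face $\Phi_i$ is not locked, so $t_i\le C\rho$ on $\pi Z$. Moreover,
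$$
\sigma=\sum_i t_i\,(\mathbf 1\cdot s_{\Phi_i})-1,\qquad\mathbf 1\cdot s_{\Phi_0}>0 .
$$
Once the other coordinates are fixed, $t_0$ is therefore confined to an interval of length $C\rho$. The volume is at most $C\rho^{\,n-m-1-d}\cdot\rho$. ∎

We can now state the main result.

**Theorem 20.** *Under Assumptions 2 and 4 there are $c,C,\varepsilon_0>0$ such that*
$$
c\,\varepsilon^{\,n-m-d}\le\mu(\varepsilon)\le C\,\varepsilon^{\,n-m-d},\qquad0<\varepsilon\le\varepsilon_0 .
$$
*The upper bound is achieved by a feedback that lies uniformly within $C\varepsilon$ of a fixed affine feedback and is locally Lipschitz outside a compact set of $\mathcal H^{n-m}$-measure at most $C\varepsilon^{\,n-m-d}$. Among all feedbacks solving RCP with some positive margin, the least Hausdorff dimension of $D(f)$ is $n-m$.*

*Proof.* The lower bound is Theorem 10. For the upper bound use (6), with $\rho$ a fixed multiple of $\varepsilon$ chosen so that Lemma 16 gives (ii). The same lemma gives (iii).

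By Lemma 17, a maximal trajectory has a bounded time interval. The speed is bounded and $\mathcal S$ is closed, so the interval has the form $[0,T]$. By Lemma 18, $x(T)\in\mathcal F_0$. This proves (i). Since $D(f)\subset Z$, Lemma 19 gives the upper bound, and (6) gives $\|y-g\|\le C\varepsilon$.

Finally, a solution with a given margin is also a solution with any smaller margin. So every solution has $\mathcal H^{n-m}(D(f))>0$. ∎

For comparison, consider a piecewise affine feedback on a triangulation. If adjacent laws agree on every shared facet, the feedback is continuous. Otherwise its discontinuity set has dimension $n-1$. So for $m\ge2$ no such feedback attains the least dimension.

## 7. Examples

### 7.1. Example 1

The second example of [5, Section 7] has $n=4$, $\mathcal G=\mathcal F_0$, and $\mathcal B$ spanned by $(-2,1,0,0)$ and $(0,0,-2,1)$. With $w=(1,2,1,2)$, the polytope $Q$ is a segment with endpoints $z_1=z_2$ and $z_3=z_4$. Since $J=I$, the whole segment is locked. Thus $p=2$ and $d=1$.

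By Theorem 12, the three simplices used in [5] cannot be reduced under (DS). The resulting feedback has a three-dimensional discontinuity set. By Theorem 20, a two-dimensional set with area of order $\varepsilon$ is both necessary and sufficient.

### 7.2. Example 2

We show that every finite simplicial complex occurs as $\mathcal L$. Let $N_1,\dots,N_l$ be subsets of $\{1,\dots,p\}$, each of size at least two, with repetitions allowed. Let $\mathcal K$ be the complex of nonempty sets that contain no $N_j$. Every simplicial complex on $p$ vertices has this form.

Take $n=2p+l$ and $J=\{1,\dots,2p\}$, and consider
$$
\dot x=\Big(1-\sum_{i=1}^{2p}x_i\Big)e_1+Bu .
$$
The $m=p+l$ columns of $B$ are
$$
e_k-2e_{p+k}\quad(k=1,\dots,p),\qquad e_{2p+j}-\sum_{k\in N_j}e_{p+k}\quad(j=1,\dots,l).
$$
Then $\mathcal B$ is the kernel of the surjection
$$
x\mapsto\Big(2x_k+x_{p+k}+\sum_{j:\,k\in N_j}x_{2p+j}\Big)_{k=1}^p .
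$$
The sum of its components has positive coefficients. We take these as $w$, and (A2) follows. The surjection identifies $Q$ with the standard $(p-1)$-simplex. Its $k$th vertex is $z_k=z_{p+k}$, and $z_{2p+j}$ is the barycentre of the face $N_j$.

Condition (A1) holds because $e_1\notin\mathcal B$, and (A5) holds with all $u_i=0$. As in the proof of Theorem 7, the cones $\mathcal B\cap\mathcal C(v_k)$ and $\mathcal B\cap\mathcal C(v_{p+k})$ are the two rays of the line spanned by $e_k-2e_{p+k}$. This gives (A3) with $\widehat m=p$, as well as (A4) and (A6). All $p$ reach control indices equal $2$.

A face of $Q$ is locked exactly when it contains no $N_j$. Hence $\mathcal L=\mathcal K$, and $\mu(\varepsilon)$ has order $\varepsilon^{\,p-\dim\mathcal K}$.

Now let the $N_j$ be the edges of a graph. Then $d+1$ is the size of its largest independent set. Computing the exponent in Theorem 20 from integer data is therefore NP-hard [10]. By repeating edges we can keep $l=\binom p2$ while the graph ranges over all graphs with at least one edge. The numbers $n,m,\kappa$ and all the indices then stay fixed, while the exponent takes every value from $2$ to $p$.

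For the complete graph, Theorem 14 gives a Lipschitz admissible feedback with exactly $p$ equilibria. An admissible affine feedback has an equilibrium in each $L(\zeta_k,0)$, and so it has a whole $(p-1)$-simplex of equilibria. Thus affine and continuous feedback, which [4] shows to be equivalent for solvability, can differ widely in the equilibria they must create.

## 8. Conclusion

Under the hypotheses of Broucke and Ganness, the cost of overcoming the obstruction to continuous feedback is read from one polytopal complex. Its $p$ vertices force $p+1$ simplices under their switching rule. Its dimension $d$ fixes the order $\varepsilon^{\,n-m-d}$ of the least measure of the discontinuity set. We have not treated bounded input sets, or sets of possible equilibria that are not faces.

## Appendix

*Proof of Lemma 18.* Nagumo's theorem says that a continuous field on a locally compact set, lying everywhere in the tangent cone of the set, has a local solution in the set from every point. On $\mathcal S\setminus(\mathcal F_0\cup Z)$ the field $y$ is locally Lipschitz and the tangent cone is $\mathcal C(x)$. By Lemma 16, the theorem covers all initial points outside $Z$.

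Let $x\in Z\setminus\mathcal F_0$, and put $x^\tau:=x+\tau\omega(q)$ for small $\tau>0$. By (8), $x^\tau\in\mathcal S\setminus\mathcal F_0$. Since $\omega(q)\in\mathcal B$ is supported in $J$ and $\mathbf 1\cdot\omega(q)=1$, we get from (3) that
$$
\gamma(x^\tau)=\tau,\qquad\psi'(x^\tau)=0,\qquad\delta(x^\tau)=\delta(x)-\tau<\rho .
$$
Choose a compact neighbourhood $\mathcal N$ of $x$ in $\mathcal S$ with $\mathcal N\subset W\setminus\mathcal F_0$. The speed is bounded, so there is $t^*>0$ such that, for all small $\tau$, no trajectory from $x^\tau$ leaves $\mathcal N$ before time $t^*$.

Let $U:=\gamma-2\sqrt n\,\|\psi'\|$. Follow the trajectory from $x^\tau$, for $t\le t^*$, as long as $U>0$ and $\delta<\rho$. During this time it avoids $Z$, and (7) gives $\varphi\gamma\ge c\Lambda\rho$. Also
$$
\sum_{i\in J}\psi_i=\gamma+\sum_{i\in J}\psi_i'\ge\gamma-\sqrt n\,\|\psi'\|\ge\gamma/2 .
$$
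By (5), for large $\Lambda$ and almost every such $t$,
$$
\dot U\ge\varphi\gamma-C\rho\ge\rho,\qquad\dot\delta\le C\rho-\varphi\gamma/2\le0 .
$$
Both strict inequalities therefore persist, and $\gamma\ge U\ge\tau+\rho t$. The trajectory stays in a compact subset of $\mathcal S\setminus(\mathcal F_0\cup Z)$, so it is defined on all of $[0,t^*]$.

These trajectories are uniformly Lipschitz. By the Arzelà–Ascoli theorem, along some sequence $\tau\to0$ they converge uniformly to a curve $x(\cdot)$ in $\mathcal N$ with $x(0)=x$ and $\gamma(x(t))\ge\rho t$. For $t>0$ the point $x(t)$ lies outside $Z$, so $y$ is continuous at it. Dominated convergence gives
$$
x(t)=x+\int_0^ty(x(t'))\,dt',\qquad0\le t\le t^*,
$$
so $x(\cdot)$ is the required trajectory. ∎
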